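# The exact number of lower-level subgradients in optimality conditions for optimistic bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary optimality conditions of Dempe, Dutta and Mordukhovich contain a convex combination of $n+1$ lower-level subgradients, where $n$ is the upper-level dimension. Those authors proposed to remove this combination, and they asserted that the conditions remain valid in Asplund spaces. We determine how many subgradients are needed for regular, partially calm Lipschitzian programs with inner semicontinuous solution maps. When weak* closed convex hulls are allowed, the worst-case number equals the Helly number of the upper-level Asplund space. It is $n+1$ in $\mathbb R^n$, it is countable exactly under Corson's property (C), and it can be any infinite regular cardinal. Without the closure, the conditions fail in every infinite-dimensional Asplund space, even with infinite series. We also find the exact number for smooth programs with inner semicompact solution maps, and the exact worst-case error of $N$ terms in infinite-dimensional Hilbert spaces.

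*Keywords:* Bilevel programming; Value functions; Basic subdifferential; Asplund spaces; Helly number

*Mathematics Subject Classifications:* 90C48; 49J52; 46B26; 52A35

## 1. Introduction and overview

Let $X\ne\{0\}$ and $Y$ be real Banach spaces. We study the *optimistic bilevel program*

$$\begin{cases}\text{minimize } F(x,y)\ \text{ subject to }\ G_j(x)\le0,\ j=1,\dots,l,\\ y\in\Psi(x):=\operatorname{Argmin}_y\{f(x,y)\mid g_i(x,y)\le 0,\ i=1,\dots,p\}\end{cases}\tag{1.1}$$

on $X\times Y$, and we write $\varphi(x)$ for the lower-level optimal value.

For $X=\mathbb R^n$ and $Y=\mathbb R^m$, Dempe, Dutta and Mordukhovich [4, Theorem 5.1(i)] proved the following under the hypotheses (H) of section 2. At a local solution $(\bar x,\bar y)$ there are $\lambda>0$, vectors $u_1,\dots,u_{n+1}$, and a convex combination $\bar u$ of them such that

$$(u_s,0)\in\partial f(\bar x,\bar y)+\sum_i\nu_{is}\,\partial g_i(\bar x,\bar y),\tag{1.2}$$

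$$(\lambda\bar u,0)\in\partial F(\bar x,\bar y)+\lambda\,\partial f(\bar x,\bar y)+\sum_i\mu_i\,\partial g_i(\bar x,\bar y)+\sum_j\alpha_j\,\partial G_j(\bar x)\times\{0\}.\tag{1.3}$$

Here $\partial$ is the basic subdifferential, the multipliers are nonnegative, and the sums run over the active constraints. We call the $u_s$ *lower-level subgradients*. For smooth data, a condition involving $n+1$ lower-level solutions goes back to Ye and Zhu [16]. There are three natural ways to try to improve this result.

The *first* is to shorten the convex combination. Its removal is proposed in [4, Remark 5.1]. Mordukhovich, Nam and Phan [10] obtained conditions with a single term, assuming that $\varphi$ has a Fréchet subgradient at $\bar x$; see also [8]. This assumption is still present in the recent work of Hai, Lara and Mordukhovich [5].

The *second* is to enlarge the class of spaces. It is asserted in [4, Remark 5.3] that the conditions carry over to Asplund spaces of both variables. The subdifferential calculus does carry over, but Carathéodory's theorem does not. The assertion can thus only mean that some finite number of terms suffices.

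The *third* is to keep the number of terms fixed and accept a small error in (1.3).

We find the limits of these three approaches. Let $h(X)$ be the *Helly number* of $X$. This is the least cardinal such that every family of bounded closed convex subsets of $X$ with empty intersection has a subfamily of at most $h(X)$ members with empty intersection. For Asplund spaces we prove the following.

* Under (H), the worst-case number of lower-level subgradients needed to obtain $\bar u$ in their weak* closed convex hull is exactly $h(X)$ (Theorem 3.3). So $n+1$ cannot be lowered, and no cardinal suffices for all Asplund spaces.
* The assertion of [4, Remark 5.3] is false for every infinite-dimensional $X$. Finite sums can fail for a residual set of linear perturbations of the objective in a ball, and infinite series can fail too (Theorem 3.2).
* For regular, partially calm programs with $C^1$ data and inner semicompact $\Psi$, the exact number is $\min\{h(X),\aleph_0\}$ (Theorem 4.1).
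* Under (H), in an infinite-dimensional Hilbert space, the worst-case error of $N$ terms is exactly $L/\sqrt{N+L^2}$. Here $F$ is 1-Lipschitzian, and $L$ bounds the product of the calmness constant and the Lipschitz constant of $\varphi$ (Theorem 5.1).

All lower bounds under (H) use linear objectives, one scalar lower-level variable, and one constraint.

We know of no earlier lower bound for these conditions. The closest example is due to Borwein and Fitzpatrick [2], who showed that sequential subdifferentials on $C[0,\omega_1]$ need not be weak* closed. The duality between intersections of convex sets and weak* convex hulls is due to Pol [15] in the countable case. We need a sharper form of it, because $\lambda$ in (1.3) may be arbitrarily large. Measure-valued multipliers are familiar in semi-infinite programming [1], and our upper error estimates use Maurey's sampling argument [14].

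Section 2 collects the analytic and geometric tools. Sections 3 and 4 treat Lipschitzian and smooth programs, respectively. Section 5 deals with approximate conditions.

## 2. Generalized differentiation and convex hulls

From now on $X$ and $Y$ are *Asplund*, i.e., their separable subspaces have separable duals. Products carry the norm $(\|x\|^2+\|y\|^2)^{1/2}$, and $\overline{\mathrm{co}}^*$ denotes the weak* closed convex hull.

Let $\omega$ be Lipschitz continuous around $\bar z$. Its *Fréchet subdifferential* $\widehat\partial\omega(z)$ consists of those $z^*$ for which $\omega(z+w)\ge\omega(z)+\langle z^*,w\rangle-o(\|w\|)$. Its *basic subdifferential* $\partial\omega(\bar z)$ consists of the weak* limits of sequences $z_k^*\in\widehat\partial\omega(z_k)$ with $z_k\to\bar z$.

We use the following notions from [4].

* A lower-level feasible pair $(\bar x,y)$ is *lower-level regular* if $\sum_i\nu_iv_i=0$ forces $\nu=0$, whenever $\nu_i\ge0$ and $(w_i,v_i)\in\partial g_i(\bar x,y)$ for the active $i$.
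* The point $\bar x$ is *upper-level regular* if $0\in\sum_j\alpha_j\partial G_j(\bar x)$, with $\alpha_j\ge0$ for the active $j$, forces $\alpha=0$.
* The program is *partially calm* at $(\bar x,\bar y)$ with constant $\lambda_0>0$ if this point locally minimizes $F+\lambda_0(f-\varphi)$ subject to $g_i\le0$, $G_j\le0$. This is the penalty form of the definition [16, Proposition 3.3].
* The map $\Psi$ is *inner semicontinuous* at $(\bar x,\bar y)$ if for every $x_k\to\bar x$ there are $y_k\in\Psi(x_k)$, for large $k$, tending to $\bar y$. It is *inner semicompact* at $\bar x$ if every $x_k\to\bar x$ has a subsequence along which some $y_k\in\Psi(x_k)$ converge. In this form both properties include solvability of the lower-level problem near $\bar x$.

The hypotheses of [4, Theorem 5.1(i)] are:

**(H)** The pair $(\bar x,\bar y)$ is a local solution of (1.1) around which the data are Lipschitzian. Both regularity conditions, partial calmness, and inner semicontinuity of $\Psi$ hold there.

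Let $U(y)$ be the set of all $u\in X^*$ satisfying (1.2) with $y$ in place of $\bar y$, for some multipliers. Put $U:=U(\bar y)$. Let $Q(\lambda)$ be the union of the right-hand sides of (1.3) over all $\mu,\alpha\ge0$. A set $S\subset U$ is called a **certificate** if

$$(\lambda\bar u,0)\in Q(\lambda)\quad\text{for some }\lambda>0\text{ and some }\bar u\in\overline{\mathrm{co}}^*S.\tag{2.1}$$

For finite $S$ the closure is redundant. Thus (1.2)–(1.3) say that there is a certificate with at most $n+1$ elements.

We rely on three known facts about locally Lipschitzian functions on Asplund spaces.

**(D1)** The set $\partial\omega(\bar z)$ is nonempty, bounded by the Lipschitz constant, and compact in finite dimensions. The set $\overline{\mathrm{co}}^*\partial\omega(\bar z)$ is Clarke's generalized gradient. Hence $\partial(-\omega)(\bar z)\subset-\overline{\mathrm{co}}^*\partial\omega(\bar z)$. See [12] and [7, Theorem 3.57].

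**(D2)** Suppose $\bar z$ locally minimizes a finite sum $\sum_r\omega_r$ subject to finitely many constraints $c_i\le0$. Then $0\in\mu_0\sum_r\partial\omega_r(\bar z)+\sum_i\mu_i\partial c_i(\bar z)$, where the multipliers are nonnegative, not all zero, and vanish for inactive constraints. This is [7, Theorem 5.21] combined with the sum rule.

**(D3)** Under (H), $\varphi$ is Lipschitzian around $\bar x$ and $\partial\varphi(\bar x)\subset U$. See [7, Corollary 4.43], [9, Theorem 5.2] and [11].

The next proposition is the part of the argument of [4] that does not depend on the dimension.

**PROPOSITION 2.1** (Conditions with the closed convex hull). *Let the data be Lipschitzian around a local solution $(\bar x,\bar y)$ at which both regularity conditions and partial calmness with constant $\lambda_0$ hold. If $\varphi$ is Lipschitzian around $\bar x$, then $(\lambda_0u,0)\in Q(\lambda_0)$ for some $u\in\overline{\mathrm{co}}^*\partial\varphi(\bar x)$.*

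*Proof.* Apply (D2) to the penalized problem. If $\mu_0=0$, the $Y^*$-component and lower-level regularity show that the multipliers of the $g_i$ vanish. Those of the $G_j$ then vanish by upper-level regularity, which is impossible. Hence $0\in Q(\lambda_0)+\lambda_0\partial(-\varphi)(\bar x)\times\{0\}$, and (D1) applies. ∎

We turn to the Helly number. Helly's theorem and the facets of a simplex give $h(\mathbb R^n)=n+1$. If $\dim X=\infty$, simplices of all dimensions give $h(X)\ge\aleph_0$. In this case $h(X)$ is at most the density character of $X$, since every open cover has a subcover of that size. The inequality $h(X)\le\aleph_0$ is *property* (C) of Corson [3]. It holds in separable spaces and, by weak compactness, in reflexive ones.

**LEMMA 2.2** (Dual description of the Helly number). *Let $\kappa$ be an infinite cardinal.*

(i) *If $h(X)\le\kappa$, $A\subset X^*$ and $u\in\overline{\mathrm{co}}^*A$, then $u\in\overline{\mathrm{co}}^*S$ for some $S\subset A$ with $|S|\le\kappa$.*

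(ii) *If $h(X)>\kappa$, there is a subset $A$ of the unit sphere of $X^*$ such that $0$ lies in the weak\* closure of $A$, while*

$$\overline{\mathrm{co}}^*S\subset A\quad\text{whenever }S\subset A\text{ and }|S|\le\kappa.\tag{2.2}$$

*Proof.* (i) For each $k\in\mathbb N$, the sets

$$\{x\mid\|x\|\le1,\ \langle a-u,x\rangle\ge1/k\},\qquad a\in A,$$

have empty intersection. So do those indexed by some $S_k\subset A$ with $|S_k|\le\kappa$. No $x\in X$ strictly separates $u$ from $S:=\bigcup_kS_k$, and hence $u\in\overline{\mathrm{co}}^*S$.

(ii) Call a family $\mathcal C$ of nonempty bounded closed convex sets *admissible* if it is stable under intersections of at most $\kappa$ members and $\bigcap\mathcal C=\emptyset$. Such a family $\mathcal C_0$ exists: take a family witnessing $h(X)>\kappa$ and form all intersections of at most $\kappa$ of its members. For admissible $\mathcal C$ put

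$$\rho_{\mathcal C}(x):=\sup_{C\in\mathcal C}\operatorname{dist}(x,C).$$

The supremum is attained, and so is finite, because a maximizing sequence of sets can be replaced by its intersection.

We first show, following the idea of [15], that $\inf\rho_{\mathcal C}>0$ for some admissible $\mathcal C$. Suppose not. Inductively choose $x_k$ with $\rho_{\mathcal C_{k-1}}(x_k)<2^{-k}$. Let $B_k$ be the closed ball of radius $2^{-k}$ about $x_k$, and put $\mathcal C_k:=\{C\cap B_k\mid C\in\mathcal C_{k-1}\}$. This family is again admissible. Thus $C\cap B_1\cap\dots\cap B_k\neq\emptyset$ for all $C\in\mathcal C_0$ and all $k$. The sequence $(x_k)$ is therefore Cauchy, and its limit lies in every $C\in\mathcal C_0$, a contradiction.

Fix an admissible $\mathcal C$ with $\theta:=\inf\rho_{\mathcal C}>0$, and points $z_k$ with $\rho_{\mathcal C}(z_k)\to\theta$. Define

$$A_C:=\{a\in X^*\mid\|a\|\le1,\ \ \langle a,z_k\rangle=0\ \forall k,\ \ \langle a,c\rangle\ge\theta\ \forall c\in C\},\qquad A:=\bigcup_{C\in\mathcal C}A_C.$$

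Each $A_C$ is convex and weak* closed, and it grows when $C$ shrinks. Any $\kappa$ elements of $A$ therefore lie in a single $A_C$, which gives (2.2).

If $a\in A_C$, then $\theta\le\langle a,c-z_k\rangle$ for all $c\in C$. Consequently

$$\theta\le\|a\|\operatorname{dist}(z_k,C)\le\|a\|\,\rho_{\mathcal C}(z_k)\to\|a\|\,\theta,$$

and so $\|a\|=1$.

Finally, let $Z\subset X$ be finite. Let $E$ be the span of $Z$ and all the $z_k$, and let $(e_i)$ be dense in $E$. Choose $C_i\in\mathcal C$ with $\operatorname{dist}(e_i,C_i)\ge\theta$, and put $C:=\bigcap_iC_i\in\mathcal C$. The convex set $C-E$ misses the open ball of radius $\theta$ about the origin. Separation gives $a$ with $\|a\|=1$ and $\langle a,c-e\rangle\ge\theta$ for all $c\in C$, $e\in E$. Then $a$ vanishes on $E$, so $a\in A_C$. Thus every finite subset of $X$ is annihilated by an element of $A$, and $0$ lies in the weak* closure of $A$. ∎

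## 3. Bilevel programs with Lipschitzian data

Let $A\subset X^*$ be nonempty, bounded, and weak* sequentially closed. Put $\psi(x):=\sup_{a\in A}\langle a,x\rangle$, and let $b\in X^*$ satisfy $\langle b,\cdot\rangle\le\psi$. With $Y=\mathbb R$, consider the program

$$\mathrm P(A,b):\qquad\text{minimize }\ y-\langle b,x\rangle\ \text{ subject to }\ y\in\operatorname{Argmin}_y\{-y\mid y-\psi(x)\le0\}.$$

**LEMMA 3.1** (Test programs). *The point $(0,0)$ is a global solution of $\mathrm P(A,b)$ and satisfies* (H) *with $\lambda_0=1$. Moreover, $U\subset-A$. For $\bar u=-\bar a$, every element of $Q(\lambda)-(\lambda\bar u,0)$ has the form*

$$(\lambda\bar a-\mu a-b,\ 1-\lambda+\mu)\quad\text{with }\mu\ge0,\ a\in A.\tag{3.1}$$

*In particular, $(\lambda\bar u,0)\in Q(\lambda)$ implies*

$$\lambda\ge1\quad\text{and}\quad\bar a=\frac1\lambda\,b+\Big(1-\frac1\lambda\Big)a\quad\text{for some }a\in A.\tag{3.2}$$

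*Proof.* The function $\psi$ is Lipschitzian, $\Psi(x)=\{\psi(x)\}$, and $\varphi=-\psi$. The identity $F+(f-\varphi)=\psi-\langle b,\cdot\rangle\ge0$ gives optimality and partial calmness. For $g(x,y)=y-\psi(x)$ we have $\partial g(0,0)=\partial(-\psi)(0)\times\{1\}$. This gives lower-level regularity and $U=\partial(-\psi)(0)$.

Let $-v\in\widehat\partial(-\psi)(x)$ and $\varepsilon>0$. There is $\delta>0$ with $\psi(x+w)\le\psi(x)+\langle v,w\rangle+\varepsilon\|w\|$ for $\|w\|\le\delta$. Pick $a\in A$ with $\langle a,x\rangle\ge\psi(x)-\varepsilon\delta$. For $\|w\|\le\delta$ we get

$$\langle a,w\rangle\le\psi(x+w)-\langle a,x\rangle\le\langle v,w\rangle+2\varepsilon\delta,$$

so $\|a-v\|\le2\varepsilon$. Since $A$ is norm closed, $v\in A$. Passing to weak* limits of sequences gives $\partial(-\psi)(0)\subset-A$.

Every element of $Q(\lambda)$ thus equals $(-b,1)+\lambda(0,-1)+\mu(-a,1)$ with $\mu\ge0$ and $a\in A$. This yields (3.1), and (3.2) follows. ∎

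**THEOREM 3.2** (Failure of sums and series).

(i) *Let $X=\mathbb R^n$, let $A$ be the vertex set of an $n$-simplex, and let $b$ be any interior point of the simplex. Then every certificate for $\mathrm P(A,b)$ at $(0,0)$ has $n+1$ elements.*

(ii) *Let $\dim X=\infty$. There is a set $A$ such that $(0,0)$ is the unique solution of $\mathrm P(A,b)$ whenever $\|b\|<1$. For all such $b$ outside a countable union of closed hyperplanes, there is no finite certificate.*

(iii) *Let $\dim X=\infty$. There is a norm compact set $A$ such that, for $\mathrm P(A,0)$ at $(0,0)$, inclusion* (1.3) *fails for every $\lambda>0$ and every series $\bar u=\sum_{s=1}^\infty\eta_su_s$ with $u_s\in U$, $\eta_s\ge0$, $\sum_s\eta_s=1$.*

*Proof.* (i) The point $\bar a$ in (3.2) is interior to the simplex. It is therefore not a convex combination of $n$ vertices.

(ii) Choose a biorthogonal sequence $(x_j,x_j^*)_{j\ge1}$ in $X\times X^*$ with $\|x_j^*\|=1$. Define the weak* compact set

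$$A:=\{a\in X^*\mid\|a\|\le2,\ \ \langle a,x_j\rangle\in2^{-j}\mathbb Z\ \text{ for all }j\}.$$

If $\|v\|\le3/2$, rounding each $\langle v,x_j\rangle$ gives an element $a=v+\sum_jr_jx_j^*\in A$ with $|r_j|\le2^{-j-1}$, so that $\|a-v\|\le1/2$. Hence $\psi(x)\ge\|x\|$. The upper-level objective is thus at least $(1-\|b\|)\|x\|$ on the feasible set, which proves uniqueness.

Suppose there is a certificate with $N$ elements. By (3.2), $b$ lies in the span of $N+1$ elements of $A$. The linear map

$$T_N:X^*\to\mathbb R^{N+2},\qquad T_Nv:=(\langle v,x_j\rangle)_{j\le N+2},$$

is continuous and surjective, and $T_NA$ is finite. So $T_Nb$ lies in one of finitely many proper subspaces, which do not depend on $b$. Their preimages are contained in finitely many closed hyperplanes of $X^*$. Take the union over $N$.

(iii) With the same biorthogonal sequence, define the real-analytic periodic curve

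$$a(t):=\sum_{j\ge1}2^{-j}\big(\cos(jt)\,x^*_{2j-1}+\sin(jt)\,x^*_{2j}\big),\tag{3.3}$$

and put $A:=a(\mathbb R)$. The curve has mean zero, so $\psi\ge0$. If a series satisfied (1.3), then (3.2) would give

$$\lambda\sum_{s\ge1}\eta_s\,a(t_s)-(\lambda-1)\,a(t_0)=0\tag{3.4}$$

for some $t_0,t_1,\dots$. The signed measure $\lambda\sum_s\eta_s\delta_{t_s}-(\lambda-1)\delta_{t_0}$ on the circle has total mass one. Evaluating (3.4) at the $x_j$ shows that all its other Fourier coefficients vanish. It is therefore the normalized Lebesgue measure. This is impossible, since it is carried by a countable set. ∎

We can now prove the main result.

**THEOREM 3.3** (Exact number of lower-level subgradients). *Let $X\neq\{0\}$ be an Asplund space and $\kappa$ a finite or infinite cardinal. The following are equivalent:*

(a) *For every Asplund space $Y$, every program* (1.1) *satisfying* (H) *has a certificate with at most $\kappa$ elements.*

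(b) *Every program $\mathrm P(A,b)$ has such a certificate at $(0,0)$.*

(c) $\kappa\ge h(X)$.

*Proof.* Assume (c). By (D3) and Proposition 2.1, $(\lambda_0u,0)\in Q(\lambda_0)$ for some $u\in\overline{\mathrm{co}}^*\partial\varphi(\bar x)$, and $\partial\varphi(\bar x)\subset U$. If $\dim X=n$, this set is compact, and Carathéodory's theorem gives a certificate with at most $n+1$ elements. If $\dim X=\infty$, apply Lemma 2.2(i). This proves (a).

Lemma 3.1 shows that (a) implies (b).

It remains to show that (b) fails if $\kappa<h(X)$. For finite $\kappa$ this follows from Theorem 3.2(i) and (ii); in the latter case a suitable $b$ exists by Baire's theorem. For infinite $\kappa$ take the set $A$ from Lemma 2.2(ii). It is weak* sequentially closed by (2.2). Also $\psi\ge0$, since $0$ lies in the weak* closure of $A$. Thus Lemma 3.1 applies to $\mathrm P(A,0)$.

Suppose $S$ is a certificate with $|S|\le\kappa$, and take $\lambda$ and $\bar u=-\bar a$ from (2.1). Since $-S\subset A$, property (2.2) gives $\bar a\in A$, so $\|\bar a\|=1$. But (3.2) gives $\|\bar a\|=1-1/\lambda<1$, a contradiction. ∎

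The last step shows why $A$ was placed on a sphere. For large $\lambda$, the point $\bar a$ in (3.2) is arbitrarily close to $A$. It would not be enough to know that $0\notin\overline{\mathrm{co}}^*S$.

*Example 3.4* (Arbitrarily large certificates). Let $\gamma$ be an infinite regular cardinal. The space $X=C[0,\gamma]$ is Asplund, because the ordinal interval $[0,\gamma]$ is compact and scattered [13]. Its density character is $\gamma$. The sets

$$\{x\in X\mid\|x\|\le1,\ x=0\text{ on }[0,\beta],\ x(\gamma)=1\},\qquad\beta<\gamma,$$

have empty intersection by continuity at $\gamma$. Any fewer than $\gamma$ of them contain the indicator function of some interval $(\beta',\gamma]$. Hence $h(X)=\gamma$, and this is the exact number of lower-level subgradients for $X$.

*Remark 3.5* (Removing the convex combination). In Theorem 3.2(i) the data are piecewise linear and $\Psi$ is single-valued and Lipschitzian. The lower-level minimum is uniformly sharp, since $f-\varphi=\operatorname{dist}(y,\Psi(x))$ at feasible points. Even these properties together do not save a single term in (1.2)–(1.3). In particular, the assumption $\widehat\partial\varphi(\bar x)\ne\emptyset$ cannot be dropped from the one-term form of these conditions.

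## 4. Bilevel programs with smooth data

For $C^1$ data each set $U(y)$ is convex, so under inner semicontinuity the convex combination collapses to one term. The situation is different for the conditions of [4, Remark 3.4 and Theorem 5.1(ii)], which use several lower-level solutions. We consider the hypotheses:

**(S)** The data are of class $C^1$, and $(\bar x,\bar y)$ is a local solution at which partial calmness and upper-level regularity hold. The map $\Psi$ is inner semicompact at $\bar x$, and $(\bar x,y)$ is lower-level regular for every $y\in\Psi(\bar x)$.

In this section a certificate is a subset of $\widetilde U:=\bigcup_{y\in\Psi(\bar x)}U(y)$ satisfying (2.1).

**THEOREM 4.1** (Exact number for smooth programs). *Let $X\ne\{0\}$ be Asplund. The least cardinal $\kappa$ such that every program satisfying* (S) *has a certificate with at most $\kappa$ elements is $\min\{h(X),\aleph_0\}$. The lower bound is attained with polynomial data if $\dim X<\infty$, and with real-analytic data otherwise. In the latter example, convex series of elements of $\widetilde U$ fail as well.*

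*Proof.* We begin with the upper bound. Let $y_0\in\Psi(\bar x)$. Lower-level regularity and Gordan's alternative give $d\in Y$ with

$$\langle\nabla_yg_i(\bar x,y_0),d\rangle<-\|\nabla_xg_i(\bar x,y_0)\|\quad\text{for all active }i.$$

Let $(x,y)$ be lower-level feasible and near $(\bar x,y_0)$, and let $x'$ be near $\bar x$. By the mean value theorem, $y+\|x'-x\|d$ is feasible for $x'$. Hence, for some constant $c$,

$$\varphi(x')\le f(x,y)+c\|x'-x\|.\tag{4.1}$$

Taking $x=\bar x$ and $y=y_0=\bar y$ shows that $\varphi$ is upper semicontinuous at $\bar x$. Consequently, if $x_k\to\bar x$ and $y_k\in\Psi(x_k)$ converge, their limit belongs to $\Psi(\bar x)$.

If $\varphi$ were not Lipschitzian around $\bar x$, there would be $x_k,x_k'\to\bar x$ with $\varphi(x_k')-\varphi(x_k)>k\|x_k'-x_k\|$. Along a subsequence choose $y_k\in\Psi(x_k)$ converging to some $y_0\in\Psi(\bar x)$. Then (4.1) gives a contradiction.

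Next let $x_k\to\bar x$ and $u_k\in\widehat\partial\varphi(x_k)$. Pass to a subsequence with $y_k\in\Psi(x_k)$, $y_k\to y_0$, and take $d$ for $y_0$ as above. For all lower-level feasible $(x,y)$,

$$f(x,y)-f(x_k,y_k)\ge\varphi(x)-\varphi(x_k)\ge\langle u_k,x-x_k\rangle-o(\|x-x_k\|).$$

So $\nabla f(x_k,y_k)-(u_k,0)$ is nonnegative on every direction along which all active constraints have negative derivative. For large $k$, $(0,d)$ is such a direction. Farkas' lemma then gives

$$(u_k,0)=\nabla f(x_k,y_k)+\sum_i\nu_{ik}\nabla g_i(x_k,y_k),\qquad\nu_{ik}\ge0,$$

where only constraints active at $(\bar x,y_0)$ occur. Evaluating at $(0,d)$ shows that the $\nu_{ik}$ are bounded. Thus a subsequence of $(u_k)$ converges *in norm* to an element of $U(y_0)$.

It follows that $\partial\varphi(\bar x)\subset\widetilde U$, and that each element of $\partial\varphi(\bar x)$ is a norm limit of Fréchet subgradients at points tending to $\bar x$. Given $v_k\in\partial\varphi(\bar x)$, choose $u_k\in\widehat\partial\varphi(x_k)$ with $\|x_k-\bar x\|+\|u_k-v_k\|<1/k$. The preceding paragraph shows that a subsequence of $(v_k)$ converges to a point of $\partial\varphi(\bar x)$. Hence $\partial\varphi(\bar x)$ is norm compact. By Proposition 2.1, any countable dense subset of it is a certificate. If $\dim X=n$, Carathéodory's theorem gives one with at most $n+1$ elements.

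For the lower bounds we take $F:=-f$, so that $F+(f-\varphi)=-\varphi$. If $\varphi\le0=\varphi(0)$, then each $(0,\bar y)$ with $\bar y\in\Psi(0)$ is a global solution, and the program is partially calm there.

Let $X=\mathbb R^n$, and let $a_0,\dots,a_n$ be the vertices of a simplex with $0$ in its interior. Choose a polynomial curve $a(t)$ of degree at most $n$ with $a(i)=a_i$. For $y=(t,v)\in\mathbb R^2$ put

$$f(x,y):=\prod_{i=0}^n(t-i)^2-\langle a(t),x\rangle+v,\qquad g(x,y):=-v,\qquad\bar y:=(0,0).$$

Then $\varphi(x)\le-\max_i\langle a_i,x\rangle\le0=\varphi(0)$. By coercivity, $\Psi$ has nonempty values and is uniformly bounded near $0$, so (S) holds. We have $\Psi(0)=\{(i,0)\mid 0\le i\le n\}$ and $\widetilde U=\{-a_0,\dots,-a_n\}$. The $v$-component of (1.3) gives $\lambda\ge1$, and the $x$-component gives $-\bar u=(1-1/\lambda)a_0$. This point is interior to the simplex, so all $n+1$ elements are needed.

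Let $\dim X=\infty$. Take $Y=\mathbb R$, no constraints, $\bar y=0$, and $f(x,y):=-\langle a(y),x\rangle$ with the curve (3.3). Then $\varphi\le0=\varphi(0)$, and every $\Psi(x)$ meets $[0,2\pi]$, so (S) holds. Here $\widetilde U=-a(\mathbb R)$. For a finite or infinite convex series, (1.3) becomes (3.4) with $t_0=0$. The Fourier argument given there excludes this for every $\lambda>0$. ∎

*Remark 4.2* (Other subdifferentials). Theorem 3.3 concerns the basic subdifferential used in [4]. Replacing it by Clarke's in (1.2) makes $U$ convex, at the price of a weaker condition. The lower bounds of Theorem 4.1 are unaffected by any such replacement, since their data are smooth.

*Remark 4.3* (Integral form). Under (S), the set $\partial\varphi(\bar x)$ is norm compact. Hence (1.3) holds with $\bar u$ equal to the barycenter of a probability measure on this subset of $\widetilde U$. This repairs [4, Remark 5.3] for smooth data. By Theorem 4.1, the measure cannot always be chosen purely atomic.

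## 5. Approximate optimality conditions

We return to (H). The *residual of $N$ terms* is

$$r_N:=\inf\big\{\operatorname{dist}\big((\lambda\bar u,0),Q(\lambda)\big)\ \big|\ \lambda>0,\ \bar u\in\operatorname{co}\{u_1,\dots,u_N\},\ u_s\in U\big\}.$$

For $L>0$, call a program satisfying (H) *$L$-normalized* if $F$ is 1-Lipschitzian around $(\bar x,\bar y)$ and $\lambda_0\ell\le L$, where $\ell$ is a Lipschitz constant of $\varphi$ around $\bar x$. Let $R_N(X,L)$ be the supremum of $r_N$ over all such programs.

Recall that a Banach space has *type* $r\in[1,2]$ with constant $T$ if $\mathbb E\|\sum_s\varepsilon_sz_s\|\le T(\sum_s\|z_s\|^r)^{1/r}$ for all finite families $(z_s)$, where the $\varepsilon_s$ are independent random signs. Let $q$ be the supremum of the types of an infinite-dimensional space. The Maurey–Pisier theorem [6] states that, for all $d\in\mathbb N$ and $\varepsilon>0$, the space contains vectors $e_1,\dots,e_d$ with

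$$\|c\|_q\le\Big\|\sum_jc_je_j\Big\|\le(1+\varepsilon)\|c\|_q\quad\text{for all }c\in\mathbb R^d.\tag{5.1}$$

**THEOREM 5.1** (Worst-case residuals). *Let $X$ be an infinite-dimensional Asplund space, and let $q$ be the supremum of the types of $X^*$.*

(i) *One has $R_N(X,L)\ge\beta/\sqrt{1+\beta^2}$, where $\beta:=LN^{1/q-1}$.*

(ii) *If $X$ is reflexive and $X^*$ has type $r$ with constant $T$, then $R_N(X,L)\le2TLN^{1/r-1}$.*

(iii) *If $X$ is a Hilbert space, then $R_N(X,L)=L/\sqrt{N+L^2}$.*

(iv) *If $X$ fails property* (C), *a single $L$-normalized program satisfies $r_N\ge L/\sqrt{1+L^2}$ for all $N$.*

*Proof.* We use repeatedly that

$$\min_{\tau\in\mathbb R}\,\big[(1-\tau)^2+\tau^2\beta^2\big]=\frac{\beta^2}{1+\beta^2},\quad\text{attained at }\tau=\frac1{1+\beta^2}.\tag{5.2}$$

(i) Take $d>N$ and $e_j\in X^*$ as in (5.1), with mean $\bar e$. Put

$$a_j:=\xi(e_j-\bar e),\qquad\xi:=\frac{L}{(1+\varepsilon)(1+d^{1/q-1})},\qquad A:=\{a_1,\dots,a_d\}.$$

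Then $\sum_ja_j=0$ and $\|a_j\|\le L$, so $\mathrm P(A,0)$ is $L$-normalized.

Consider a vector (3.1) in which $\bar a$ has at most $N$ terms, and put $\tau:=\lambda-\mu$. Its second component is $1-\tau$, so its norm is at least one if $\tau\le0$. Let $\tau>0$. The first component equals

$$\sum_jc_ja_j=\xi\sum_j(c_j-\tau/d)\,e_j,$$

where $\sum_jc_j=\tau$ and the set $J:=\{j\mid c_j>0\}$ has at most $N$ elements. Since $\sum_{j\in J}(c_j-\tau/d)\ge\tau(1-N/d)$, Hölder's inequality gives

$$\|(c_j-\tau/d)_j\|_q\ge\tau(1-N/d)N^{1/q-1}.$$

For $q=1$ this bound can be doubled, because the entries sum to zero. As $d\to\infty$ and $\varepsilon\to0$, we have $\xi\to L$ if $q>1$ and $\xi\to L/2$ if $q=1$. In both cases the first component has norm at least $\tau\beta'$, where $\beta'$ is independent of the chosen vector and tends to $\beta$. Now apply (5.2).

(ii) By (D3) and Proposition 2.1, $(\lambda_0u,0)=z^*+w$ with $u\in\overline{\mathrm{co}}^*\partial\varphi(\bar x)$. Here $z^*\in\partial F(\bar x,\bar y)$, so $\|z^*\|\le1$, and $w$ is the sum of the remaining terms in $Q(\lambda_0)$. For $\tau>0$ we have $z^*+\tau w\in Q(\tau\lambda_0)$. Therefore every convex combination $\bar u$ of $N$ elements of $U$ satisfies

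$$r_N\le\|(1-\tau)z^*+\tau\lambda_0(u-\bar u,0)\|.\tag{5.3}$$

By reflexivity and Mazur's theorem, $u$ is a norm limit of points $u'\in\operatorname{co}\partial\varphi(\bar x)$. Given such a point, let $u_1,\dots,u_N$ be independent, finitely valued random elements of $\partial\varphi(\bar x)\subset U$ with mean $u'$. Let $\bar u$ be their average. Since $\|u_s\|\le\ell$, symmetrization gives

$$\mathbb E\|u'-\bar u\|\le\frac2N\,\mathbb E\Big\|\sum_s\varepsilon_su_s\Big\|\le2T\ell N^{1/r-1}.$$

Use (5.3) with $\tau=1$ and let $u'\to u$.

(iii) The lower bound is (i) with $q=2$. For the upper bound, note that in a Hilbert space $u'-\bar u$ has mean zero and $\mathbb E\|u'-\bar u\|^2\le\ell^2/N$. Hence

$$\mathbb E\|(1-\tau)z^*+\tau\lambda_0(u'-\bar u,0)\|^2\le(1-\tau)^2+\tau^2L^2/N.$$

Choose $\tau=N/(N+L^2)$, apply (5.3), and let $u'\to u$.

(iv) Take $A$ from Lemma 2.2(ii) with $\kappa=\aleph_0$, and consider $\mathrm P(LA,0)$. By (2.2), both $\bar a$ and $a$ in (3.1) have norm $L$. Thus $\|\lambda\bar a-\mu a\|\ge L|\tau|$ for $\tau=\lambda-\mu$, and (5.2) completes the proof. ∎

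*Remark 5.2* (Dependence on the space). For infinite-dimensional reflexive $X$, assertions (i) and (ii) give

$$\lim_{N\to\infty}\frac{\log R_N(X,L)}{\log N}=\frac1q-1.$$

For $X=L^p(0,1)$ with $1<p<\infty$, the exact order is $N^{-1/\max\{p,2\}}$. In the $\ell_2$-sum of the spaces $\ell_\infty^k$, which is separable and reflexive, $q=1$ and the worst-case residual does not tend to zero. We have not determined which nonreflexive Asplund spaces with property (C) guarantee $r_N\to0$ for each individual program.
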